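\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\Avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\vol}{vol}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}

\title{Federated Optimization with Local Cutting Planes:\\ Optimal Rounds at the Centralized Oracle Cost}
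\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized drift correction reduces the number of communication rounds for arbitrary convex clients, smooth or not. The reduction is known to be computationally free in comparison with gradient and subgradient methods. For ill-conditioned or nonsmooth problems in dimension $d$, however, the best centralized methods at high accuracy use cutting planes and make only $\cO(d\log\frac1\eps)$ oracle calls. Used as local solvers in existing federated methods, they cost about $d$ calls in \emph{every} round.

We show that this cost need only be paid once. Our method, \alg{FedCut}, takes $K$ local cutting-plane steps in each of $R$ rounds. (i) For arbitrary convex clients with averaged Hessian dissimilarity $\delta_A$, its error is $\cO(\delta_AD^2/R^2)+\Delta e^{-KR/(48d)}$, where $D$ is the radius of the domain and $\Delta$ is the range of the objective. The first term is the optimal rate with unlimited local work, and the second is the center-of-gravity rate with unlimited communication. The first term decays at the accelerated linear rate under strong convexity. It is replaced by the optimal $\cO(GD/R)$ for $G$-Lipschitz clients with no similarity. (ii) The same round and total oracle complexities are attained with $\cO(1)$ vectors per message. (iii) Under bounded Hessian dissimilarity, the local solvers of \emph{all clients together} need only $\cO(R+d\log\frac\Delta\eps)$ calls in expectation.
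\end{abstract}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Algorithm} & \textbf{Assumption} & \textbf{\# rounds $R$} & \textbf{\# calls per client} & \textbf{Message}\\
\midrule
Centralized center of gravity & none & $d\ell$ & $d\ell$ & $1$\\
\alg{FedRed-GD} \citep{fedred} & $\delta_A$, $L$-smooth & $\delta_AD^2/\eps$ & $LD^2/\eps$ & $1$\\
\alg{Acc-S-DANE} \citep{sdane} & $\delta_A$, $L$-smooth & $\sqrt{\delta_AD^2/\eps}$ & $\sqrt{LD^2/\eps}$ & $1$\\
Sliding \citep{dcs} & $G$-Lipschitz & $GD/\eps$ & $G^2D^2/\eps^2$ & $1$\\
Proximal steps by cutting planes & $\delta_A$ or $\zeta$ & $R_\eps$ & $R\cdot d$ (up to logs) & $1$\\
\midrule
\alg{FedCut} (Thm.~\ref{thm:main}) & $\delta_A$ or $\zeta$ & $R_\eps$ & $R+d\ell$ & $1+d\ell/R$\\
\alg{FedCut-P} (Thm.~\ref{thm:private}) & $\delta_A$ or $\zeta$ & $R_\eps$ & $R+d\ell$ & $1$\\
\alg{FedCut-R} (Thm.~\ref{thm:random}) & $\delta_B$ & $\sqrt{\delta_BD^2/\eps}$ & $R+d\ell/n$ & $R+d\ell$\\
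\bottomrule
\end{tabular}
\caption{Cost of reaching $f(\xx)-f^\star\le\eps$ for convex problems with $n$ clients, up to constants. Here $\ell=\ln(6\Delta/\eps)$, and $R_\eps$ is $\sqrt{\delta_AD^2/\eps}$ or $\zeta D/\eps$; see Definition~\ref{df:sim}. One may take $\zeta=G$ for $G$-Lipschitz clients. The last column counts the vectors a client sends per round. In the last two rows the calls are averaged over clients. The last row holds in expectation, and only one client per round sends a long message.}
\label{tab}
\end{table}

\section{Introduction}

Federated methods spend local computation in order to save communication. Two questions follow: how few rounds are possible, and how much extra computation does it take to get there?

For convex problems the first question is well understood. \citet{fedred} proved that \alg{DANE} \citep{dane} needs $\cO(\delta_AD^2/\eps)$ rounds under averaged Hessian dissimilarity $\delta_A$. Their proof does not use Lipschitz continuity of the clients' gradients. Acceleration gives $\cO(\sqrt{\delta_AD^2/\eps})$ rounds \citep{sdane}, which matches the lower bound of \citet{as15}. For unrelated $G$-Lipschitz clients the corresponding number is $GD/\eps$.

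The second question has been answered when the centralized baseline is a gradient or subgradient method. \alg{FedRed} \citep{fedred} uses as many gradients as gradient descent, \alg{Acc-S-DANE} as many as the fast gradient method, and communication sliding \citep{dcs} as many as the subgradient method. These counts grow polynomially with the smoothness constant $L$ or with $1/\eps$, and they are optimal only if the dimension is at least as large as the counts themselves. For the class of all convex functions, on which the round bound of \alg{DANE} holds, the centralized oracle complexity is $\Theta(d\log\frac1\eps)$ \citep{ny83}.

On this class one could so far be optimal in either resource. A cutting-plane method on the server makes $\cO(d\log\frac1\eps)$ calls, but communicates after each of them. A cutting-plane method on each client allows the optimal number $R$ of rounds, but spends about $Rd$ calls on $R$ proximal subproblems. We prove that both optima are attained at once.

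\paragraph{Contributions.}
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item We introduce \alg{FedCut}, a deterministic method in which every client takes $K$ cutting-plane steps per round. For every $K\ge8$ it reaches accuracy $\eps$ in
\[
\cO\Bigl(R_\eps+\frac{d\log(6\Delta/\eps)}{K}\Bigr)
\]
rounds, where $R_\eps$ is the round complexity with unlimited local work (Theorem~\ref{thm:main}). Thus $K$ local steps divide the rounds of the center-of-gravity method by $K$, all the way down to $R_\eps$. No smoothness is assumed, and the bound does not depend on $n$.
\item The result covers averaged Hessian dissimilarity, with or without strong convexity, and also bounded gradient dissimilarity. The latter includes all Lipschitz clients. The two cases use the control variates of \alg{Scaffold} and \alg{Scaffnew}, respectively.
\item We give a doubly regularized variant in which cuts never leave the client that found them. It sends $\cO(1)$ vectors per round and has the same total oracle complexity (Theorem~\ref{thm:private}).
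\item With randomized averaging and bounded Hessian dissimilarity, the whole federation makes $\cO(nR_\eps+d\log(6\Delta/\eps))$ calls in expectation (Theorem~\ref{thm:random}). Beyond a constant number of calls per client and round, this is the cost of minimizing a single convex function on a single machine.
\end{itemize}
Table~\ref{tab} compares the bounds. As in the classical analysis of the center-of-gravity method, we count oracle calls and assume that means and integrals of explicitly given log-concave densities are computed exactly. Section~\ref{sec:opt} states in what sense the bounds are optimal.

\paragraph{Related work.}
Drift correction goes back to \citet{dane} and \citet{scaffold}, and \citet{proxskip} analyze the second control variate used here. Under similarity, \citet{kovalev} obtain optimal rounds and gradients for smooth problems in terms of the maximal dissimilarity, and \citet{sdane} do so in terms of $\delta_A$. \citet{tovmasyan} prove the sharp rate $(L/K+\delta_A)D^2/R$ for \alg{Scaffold}. For nonsmooth problems, \citet{dcs} and \citet{scaman} use $\cO(1/\eps)$ rounds and $\cO(1/\eps^2)$ subgradients, and \citet{zj} obtain round bounds linear in the gradient dissimilarity. Our round complexities are therefore not new. What is new is the local work that suffices to attain them.

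Gradient sliding \citep{lan16,ivanova} separates the oracle complexities of two convex summands. Our problem does not have that form: in $f=f_i+(f-f_i)$ the second summand is not convex, and under averaged dissimilarity it need not be $\delta_A$-smooth for any $i$.

The center-of-gravity method is due to \citet{levin} and \citet{newman}. Log-concave measures are used for optimization by \citet{bv}, \citet{kv} and \citet{be}. The closest precedent for our accounting is the work of \citet{dong}, who amortize cuts along an interior-point path. They minimize a sum of nonsmooth functions with a number of calls nearly linear in the sum of the dimensions. \citet{ghadiri} adapt this to bound the number of communicated bits. Neither work gives dimension-free round bounds. Our outer loop uses estimate sequences \citep{nesterov}, contracted subproblems \citep{dn}, and a damped momentum step in the manner of \citet{carmon}.

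\section{Problem formulation and background}

We consider
\[
f^\star=\min_{\xx\in X}\Bigl[f(\xx)=\Avg f_i(\xx)\Bigr],
\]
where each $f_i:\R^d\to\R$ is convex and $X$ is a known compact convex set with nonempty interior. Client $i$ has an oracle that returns $f_i(\xx)$ and a subgradient, denoted by $\nabla f_i(\xx)$. We put $\nabla f:=\Avg\nabla f_i$, $h_i:=f_i-f$ and $\nabla h_i:=\nabla f_i-\nabla f$.

\textbf{Goal:} We want few rounds and few oracle calls. As in \alg{DANE}, a round may contain two exchanges, one to form the control variates and one to collect the results of the local solvers.

\textbf{Notations:} We are given $\xx^0\in X$ and $D$ with $\|\xx-\xx^0\|\le D$ on $X$. We write $\xx^\star$ for a minimizer and $\Delta$ for an upper bound on $\max_Xf-f^\star$. A function $V$ is $\mu$-convex if $V-\frac\mu2\|\cdot\|^2$ is convex on $X$. For a continuous convex $V$ on $X$, $p_V$ is the probability measure on $X$ with density proportional to $e^{-V}$.

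\begin{definition}[Dissimilarity; cf.\ \citealp{scaffold,svrp,fedred}]\label{df:sim}
The functions $\{f_i\}$ have averaged Hessian dissimilarity ($\delta_A$-AHD), bounded Hessian dissimilarity ($\delta_B$-BHD), or bounded gradient dissimilarity ($\zeta$-BGD) if, respectively, for all $\xx,\yy\in X$,
\begin{gather*}
\Avg\|\nabla h_i(\xx)-\nabla h_i(\yy)\|^2\le\delta_A^2\|\xx-\yy\|^2,\\
\max_i\|\nabla h_i(\xx)-\nabla h_i(\yy)\|\le\delta_B\|\xx-\yy\|,\qquad
\Avg\|\nabla h_i(\xx)\|^2\le\zeta^2.
\end{gather*}
\end{definition}

All three constants are taken to be positive. If each $f_i$ is $G$-Lipschitz, then $\zeta=G$ is valid. We treat two settings.
\begin{itemize}[leftmargin=28pt,itemsep=1pt]
\item[(H)] $\{f_i\}$ have $\delta$-AHD and $f$ is $\mu$-convex with $0\le\mu\le\delta$. For $0<\eps\le\min\{\Delta,\delta D^2\}$ let
\[
R_\eps:=\sqrt{\delta/\mu}\,\ln\bigl(1+\sqrt{\mu D^2/\eps}\bigr),
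\]
which for $\mu=0$ is understood as its limit $\sqrt{\delta D^2/\eps}$.
\item[(G)] $\{f_i\}$ have $\zeta$-BGD. For $0<\eps\le\min\{\Delta,\zeta D\}$ let $R_\eps:=\zeta D/\eps$.
\end{itemize}
The accuracy $\eps$ is always in the stated range, and $\ell:=\ln(6\Delta/\eps)$.

\textbf{Local cutting planes.} The center-of-gravity method queries the centroid of a set known to contain $\xx^\star$ and discards a halfspace. Three things go wrong if clients do this on their own. First, the queries may move across the whole domain, whereas a control variate is accurate only near the point where it was computed. Second, a cut for one client's function may discard $\xx^\star$. Third, the work needed to solve a subproblem differs between clients and between rounds, so that every round could have a straggler.

\section{FedCut: drift correction with local cutting planes}

\textbf{Method.} In place of a set, we maintain a convex function $V$, called the \emph{memory}, and the measure $p_V$. The local solver (Algorithm~\ref{alg:cut}) makes $K$ central cuts with respect to $p_V$. It makes no attempt to solve its subproblem. It returns its best point, its cutting-plane model, and a weight $\tau$ with which that model may be added to the memory.

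\begin{algorithm}[ht]
\caption{$\alg{Cut}(\varphi,V,K)$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $P_0=X$.
\FOR{$k=1,\dots,K$}
\STATE Let $\zz_k$ be the mean of $p_V$ conditioned on $P_{k-1}$. Query $\varphi(\zz_k)$ and $\gv_k=\nabla\varphi(\zz_k)$.
\STATE Set $P_k=\{\uu\in P_{k-1}:\lin{\gv_k,\uu-\zz_k}\le0\}$.
\ENDFOR
\STATE Let $\zz$ be a point among $\zz_1,\dots,\zz_K$ with the smallest value of $\varphi$.
\STATE Set $m(\uu)=\max_k\{\varphi(\zz_k)+\lin{\gv_k,\uu-\zz_k}\}-\varphi(\zz)$.
\STATE If $m\ge0$ on $X$, set $\tau=\infty$. Otherwise choose $\tau\in(0,\infty)$ with $\E_{p_V}[e^{-\tau m}]\le e^{-K/8}$.
\STATE \textbf{Return} $(\zz,m,\tau)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut}
Let $\varphi$ be convex, let $V$ be continuous and $\beta$-convex with $\beta>0$, and let $K\ge8$. Let $\bb$ be the mean of $p_V$. Then a weight $\tau$ as required in Algorithm~\ref{alg:cut} exists, and
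\[
m(\uu)\le\varphi(\uu)-\varphi(\zz)\quad\text{for all }\uu\in X,\qquad\quad\|\zz-\bb\|^2\le 2K/\beta.
\]
\end{lemma}

The lemma addresses the three difficulties as follows.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item We initialize $V$ as a quadratic with $\beta$ of order $KR/D^2$. On $X$ this changes the log-density by $\cO(KR)$, which $KR$ cuts can pay for. In return, each local phase stays within distance $\cO(D/\sqrt R)$ of its starting point, \emph{however large $K$ is}.
\item The sets $P_k$ are forgotten at the end of the round. Only the average of the models enters the memory. It is a valid lower model for the global objective, because the control variates sum to zero.
\item The server uses the harmonic mean of the clients' weights, capped at one. By H\"older's inequality, each round then either takes a full step of the outer method or shrinks $\int_Xe^{-V}$ by the factor $e^{-K/8}$. No client has to wait for another.
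\end{enumerate}

\begin{algorithm}[ht]
\caption{\alg{FedCut}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $R\ge1$ and $K\ge8$.
\STATE Set $A_0=0$, $\lambda_0=KR/(1200D^2)$ and $V(\uu)=24\lambda_0\|\uu-\xx^0\|^2$.
\FOR{$r=0,\dots,R-1$}
\STATE Let $\cc^r$ be the mean of $p_V$. Form $a_r$ and $\varphi_{i,r}$ by Option H or Option G.
\STATE \textbf{Each client $i$ in parallel} computes and broadcasts $(\zz_{i,r},m_{i,r},\tau_{i,r})=\alg{Cut}(\varphi_{i,r},V,K)$.\label{ln:a}
\STATE Set $\gamma_r=1/\max\{1,\Avg\tau_{i,r}^{-1}\}$ and $V\leftarrow V+\gamma_r\Avg m_{i,r}$.\label{ln:b}
\STATE Set $\bar\zz^r=\Avg\zz_{i,r}$, \ $A_{r+1}=A_r+\gamma_ra_r$ \ and \ $\xx^{r+1}=(A_r\xx^r+\gamma_ra_r\bar\zz^r)/A_{r+1}$.
\STATE Set $\lambda_{r+1}=\lambda_r+\nu_r$ and $V\leftarrow V+24\nu_r\|\cdot-\,\xx^r\|^2$.\label{ln:c}
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to specify the local objectives in Algorithm~\ref{alg:main}.

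\textbf{Option H}, for setting (H). Let $a_r>0$ solve $\delta a_r^2=\lambda_r(A_r+a_r)$. Put $\theta_r=a_r/(A_r+a_r)$, $\yy^r=(1-\theta_r)\xx^r+\theta_r\cc^r$ and $\nu_r=\gamma_r\mu\theta_rA_r/50$. Use the standard drift correction at $\yy^r$:
\[
F_{i,r}(\xx)=f_i(\xx)-\lin{\nabla h_i(\yy^r),\xx},\qquad
\varphi_{i,r}(\zz)=(A_r+a_r)\,F_{i,r}\bigl((1-\theta_r)\xx^r+\theta_r\zz\bigr).
\]

\textbf{Option G}, for setting (G). Put $a_r=\lambda_0D/\zeta$, $\nu_r=0$, $\hh_{i,0}=\mathbf 0$, and
\[
\varphi_{i,r}(\zz)=a_r\bigl[f_i(\zz)-\lin{\hh_{i,r},\zz}\bigr],\qquad
\hh_{i,r+1}=\hh_{i,r}+\frac{\gamma_r\zeta}{D}(\bar\zz^r-\zz_{i,r}).
\]
With either option, a client makes at most $K+1$ oracle calls per round.

\subsection{Theory}

All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:main} with any $R\ge1$ and $K\ge8$. Let each $f_i$ be convex. In setting (H), Option H gives
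\[
f(\xx^R)-f^\star\le\frac{5100\,\delta D^2}{R^2}\exp\Bigl(-\frac R{44}\sqrt{\frac\mu\delta}\Bigr)+\Delta\exp\Bigl(-\frac{KR}{48d}\Bigr).
\]
In setting (G), Option G gives
\[
f(\xx^R)-f^\star\le\frac{150\,\zeta D}{R}+\Delta\exp\Bigl(-\frac{KR}{48d}\Bigr).
\]
\end{theorem}

The first term does not depend on $K$ or $d$. The second depends on the schedule only through the total number $KR$ of local steps, and it does not depend on the dissimilarity.

\begin{corollary}\label{cor}
In either setting and for any $K\ge8$, some $R=\cO(R_\eps+d\ell/K)$ gives $f(\xx^R)-f^\star\le\eps$. With $K=8+\lceil d\ell/R_\eps\rceil$, the method uses $\cO(R_\eps)$ rounds and $\cO(R_\eps+d\ell)$ oracle calls per client.
\end{corollary}

For $\mu>0$ we obtain $\cO(\sqrt{\delta_A/\mu}\log\frac1\eps)$ rounds and $\cO((d+\sqrt{\delta_A/\mu})\log\frac1\eps)$ calls as $\eps\to0$. The clients may be arbitrarily ill-conditioned or nondifferentiable.

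\subsection{Optimality}\label{sec:opt}

When $\eps/\Delta$ is below an inverse polynomial in $d$, every deterministic method needs $\Omega(d\log\frac\Delta\eps)$ calls to minimize one convex function \citep{ny83}. Identical clients satisfy all conditions of Definition~\ref{df:sim}. So this many calls are needed in total, even with unlimited communication, and the term $d\ell$ in Corollary~\ref{cor} is optimal up to a constant for each fixed $n$.

For rounds we use the usual restricted model. Let $X$ be the ball of radius $D$ around $\xx^0=\mathbf0$. A coordinate is \emph{known} to a client if it is nonzero in a subgradient that this client has computed, or that any client computed before the latest exchange. A method is \emph{zero-respecting} if its queries and its output are supported on known coordinates. Its \emph{parallel time} is the sum, over the phases between exchanges, of the largest number of calls made by a client. The next statement records the constructions of \citet{as15} and \citet{ny83} with an explicit dimension.

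\begin{proposition}\label{prop:lb}
Let $n$ be even and $2\le k\le d$. There are convex instances on which every zero-respecting method has error at least
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\delta D^2/(8k^2)$, under $\delta$-BHD, if it makes at most $k-2$ exchanges;
\item $\zeta D/(2k)$, under $\zeta$-BGD, if it makes at most $k-2$ exchanges;
\item $GD/\sqrt k$, with identical $G$-Lipschitz clients, if its parallel time is less than $k$.
\end{enumerate}
\end{proposition}

These bounds allow messages of any length. Our methods are zero-respecting: each measure they form is invariant under sign changes of the unknown coordinates, so its mean vanishes there. Suppose that $\mu=0$ and $R_\eps\le d<G^2D^2/\eps^2$. Within this model, and for every even $n$, Corollary~\ref{cor} is then optimal up to a constant in rounds and up to the factor $\ell$ in parallel time. If instead $d<R_\eps$, the centralized center-of-gravity method is already optimal in both up to the factor $\ell$. For $\mu>0$ and large $d$, \citet[Theorem~1]{as15} prove the corresponding bound of $\Omega(\sqrt{\delta/\mu}\log(\mu D^2/\eps))$ rounds in their model.

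\section{FedCut with doubly regularized drift correction}

In Algorithm~\ref{alg:main} each client broadcasts $K$ cuts per round. Over the whole run it sends as many vectors as in a centralized method with $KR$ steps. We now remove these long messages.

\textbf{Key idea: give each client a private memory and couple the clients through a Euclidean regularizer.} \alg{FedRed} has one regularizer centered at a shared point and another centered at the client's own last iterate. \citet{sdane} remark that this device does not combine easily with solvers other than gradient descent. We keep the first regularizer, in linearized form, and let the private memory take the place of the second.

\begin{algorithm}[ht]
\caption{Local phase of client $i$ in round $r$ of \alg{FedCut-P}}\label{alg:private}
\begin{algorithmic}[1]
\STATE Set $w=1$ and $\zz_{i,r}=\bb_{i,r}=\mathbf0$.
\WHILE{$w>0$}
\STATE Let $\bb$ be the mean of $p_{V_i}$ and $(\zz,m,\tau)=\alg{Cut}\bigl(\varphi_{i,r}+\lambda_r\lin{\bb-\cc^r,\cdot},\,V_i,\,8\bigr)$.
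\STATE Set $\omega=\min\{\tau,w\}$, \ $w\leftarrow w-\omega$ \ and \ $V_i\leftarrow V_i+\omega m$.
\STATE Set $\zz_{i,r}\leftarrow\zz_{i,r}+\omega\zz$ \ and \ $\bb_{i,r}\leftarrow\bb_{i,r}+\omega\bb$.
\ENDWHILE
\STATE Send $\zz_{i,r}$ and $\bb_{i,r}$ to the server.
\end{algorithmic}
\end{algorithm}

\subsection{FedCut-P: private memories}

\alg{FedCut-P} differs from Algorithm~\ref{alg:main} in three ways. Each client keeps its own memory $V_i$, initialized like $V$ and updated in line~\ref{ln:c} like $V$. Lines~\ref{ln:a} and~\ref{ln:b} are replaced by Algorithm~\ref{alg:private}, with $\gamma_r=1$. The centers are
\begin{equation}\label{eq:center}
\cc^0=\xx^0,\qquad\cc^{r+1}=\frac{\lambda_r\bar\bb^r+\nu_r\xx^r}{\lambda_{r+1}},\qquad\text{where }\bar\bb^r=\Avg\bb_{i,r}.
\end{equation}
Each client sends and receives $\cO(1)$ vectors per round, and the server only forms weighted averages.

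\begin{theorem}\label{thm:private}
Consider \alg{FedCut-P} in setting (H) or (G), with the corresponding option. There are $R=\cO(R_\eps)$ and $K$, computable from the problem parameters, such that $f(\xx^R)-f^\star\le\eps$ and the number of oracle calls, averaged over the clients, is at most $17R+48d\ell$.
\end{theorem}

\subsection{FedCut-R: randomized averaging}

\citet{fedred} use randomized averaging for nonconvex problems. It is also useful here, because the corrected function of a uniformly random client is an unbiased model of $f$. \alg{FedCut-R} keeps a single memory and uses Option H. In round $r$, after $\nabla f(\yy^r)$ has been formed, the server draws a client $i_r$ uniformly and independently of the past. This client receives the memory, runs Algorithm~\ref{alg:private} on it, and returns it. The server sets $\gamma_r=1$, $\bar\zz^r=\zz_{i_r,r}$ and $\bar\bb^r=\bb_{i_r,r}$, and uses~\eqref{eq:center}.

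\begin{theorem}\label{thm:random}
Consider \alg{FedCut-R} in setting (H), and assume that $\{f_i\}$ have $\delta$-BHD. With $R$ and $K$ as in Theorem~\ref{thm:private}, we have $\E[f(\xx^R)]-f^\star\le\eps$. The expected number of oracle calls, summed over all clients, is at most $(n+16)R+48d\ell$.
\end{theorem}

The centralized center-of-gravity method makes $\cO(nd\ell)$ calls in total. For $nR_\eps\le d\ell$, Theorem~\ref{thm:random} improves on this by a factor of $n$ while using only $\cO(R_\eps)$ rounds.

\section{Conclusion}

For arbitrary convex clients, the round complexity attainable with unlimited local computation is attainable at the oracle cost of a centralized cutting-plane method. Our three variants provide, respectively, a fixed number of local steps, short messages, and small total work. We do not know whether one method can provide all three. We have not optimized constants or analyzed arithmetic cost. The means and integrals involve no oracle calls, and estimating them by random walks \citep{bv,lv} is the natural route to an implementation.

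\appendix

\section{Technical Preliminaries}

\subsection{Basic Facts}

We use three classical facts about a probability measure $p$ on $\R^d$ with a log-concave density and mean $\bb$.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item Every closed halfspace that contains $\bb$ has probability at least $1/e$ \citep{grunbaum,lv}.
\item For convex sets $P,Q$ and $\theta\in(0,1)$, $p((1-\theta)P+\theta Q)\ge p(P)^{1-\theta}p(Q)^\theta$ \citep{prekopa}. Hence $t\mapsto p(m\le t)$ is log-concave for every convex function $m$.
\item If $p=p_V$ with $V$ $\beta$-convex, then the covariance of $p$ is at most $I/\beta$ \citep{bl}.
\end{enumerate}
The Hessian of $\ww\mapsto\ln\E_{p_V}e^{\lin{\ww,\uu-\bb}}$ is the covariance of $p_{V-\lin{\ww,\cdot}}$. The function and its gradient vanish at $\ww=\mathbf0$. So (F3) implies
\begin{equation}\label{eq:subg}
\E_{p_V}e^{\lin{\ww,\uu-\bb}}\le e^{\|\ww\|^2/(2\beta)}\qquad\text{for all }\ww\in\R^d.
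\end{equation}

\subsection{Useful Lemmas}

The first lemma is the main step in the convex analysis of \alg{DANE} by \citet{fedred}. We repeat it to show that subgradients suffice.

\begin{lemma}\label{lem:avg}
Let $\{f_i\}$ be convex with $\delta$-AHD. For $\yy,\xx_1,\dots,\xx_n\in X$ and $\bar\xx=\Avg\xx_i$,
\[
f(\bar\xx)\le\Avg\Bigl[f_i(\xx_i)-\lin{\nabla h_i(\yy),\xx_i}+\frac\delta2\|\xx_i-\yy\|^2\Bigr].
\]
\end{lemma}
\begin{proof}
By convexity, $f_i(\bar\xx)\le f_i(\xx_i)-\lin{\nabla f_i(\bar\xx),\xx_i-\bar\xx}$. Both $\xx_i-\bar\xx$ and $\nabla h_i(\yy)$ average to zero. With $\sigma^2=\Avg\|\xx_i-\bar\xx\|^2$, we get
\[
f(\bar\xx)-\Avg\bigl[f_i(\xx_i)-\lin{\nabla h_i(\yy),\xx_i}\bigr]\le\Avg\lin{\nabla h_i(\yy)-\nabla h_i(\bar\xx),\xx_i-\bar\xx}\le\delta\|\bar\xx-\yy\|\,\sigma.
\]
Finally, $2\|\bar\xx-\yy\|\sigma\le\|\bar\xx-\yy\|^2+\sigma^2=\Avg\|\xx_i-\yy\|^2$.
\end{proof}

\begin{lemma}\label{lem:holder}
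Let $(\zz_i,m_i,\tau_i)$, $i=1,\dots,n$, be outputs of \alg{Cut} with the same $V$ and $K$. Let $\gamma>0$ satisfy $\alpha:=\gamma\Avg\tau_i^{-1}\le1$. Then
\[
\int_X\exp\Bigl(-V-\gamma\Avg m_i\Bigr)\le e^{-\alpha K/8}\int_Xe^{-V}.
\]
\end{lemma}
\begin{proof}
Let $I=\{i:\tau_i<\infty\}$ and $\alpha_i=\gamma/(n\tau_i)$, so that $\sum_{i\in I}\alpha_i=\alpha$. Since $m_i\ge0$ for $i\notin I$, we have $\gamma\Avg m_i\ge\sum_{i\in I}\alpha_i\tau_im_i$. Apply H\"older's inequality, giving the remaining weight $1-\alpha$ to the constant function $1$:
\[
\E_{p_V}\prod_{i\in I}\bigl(e^{-\tau_im_i}\bigr)^{\alpha_i}\le\prod_{i\in I}\bigl(\E_{p_V}e^{-\tau_im_i}\bigr)^{\alpha_i}\le e^{-\alpha K/8}.\qedhere
\]
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cut}}

Write $p=p_V$. The bound on $m$ is the subgradient inequality.

\emph{Distance.} Conditioning on a convex set preserves log-concavity. By (F1), $p(P_k)\ge p(P_{k-1})/e$. Thus all $\zz_k$ are well defined and $p(P_{k-1})\ge e^{-K}$. Jensen's inequality and~\eqref{eq:subg} give
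\[
e^{\lin{\ww,\zz_k-\bb}}\le\E_p\bigl[e^{\lin{\ww,\uu-\bb}}\mid P_{k-1}\bigr]\le e^{K+\|\ww\|^2/(2\beta)}.
\]
Taking $\ww=\beta(\zz_k-\bb)$ yields $\|\zz_k-\bb\|^2\le2K/\beta$ for every $k$.

\emph{Existence of $\tau$.} Suppose that $m$ is negative somewhere on $X$. Since $\varphi(\zz_k)\ge\varphi(\zz)$, we have $m(\uu)\ge\lin{\gv_k,\uu-\zz_k}$ for every $k$. Hence no $\gv_k$ is zero, and $\{\uu\in X:m(\uu)<0\}\subseteq P_K$. Hyperplanes have measure zero, so (F1), applied to the discarded halfspaces, gives $p(P_K)\le(1-1/e)^K$.

Let $H(t)=p(m\le t)$. This function is log-concave by (F2). It is positive in a neighborhood of $0$, because $m$ is continuous and negative somewhere on the convex body $X$. So $H$ is continuous at $0$, and
\[
q:=H(0)=p(m<0)\le(1-1/e)^K.
\]
Let $s$ be a supergradient of $\ln H$ at $0$. Then $H(t)\le\min\{1,qe^{st}\}$ for all $t$. We have $s>0$, since $q<1$ and $H(t)=1$ for large $t$. For $\tau=s/2$,
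\[
\E_pe^{-\tau m}=\int_{-\infty}^\infty\tau e^{-\tau t}H(t)\,dt\le\int_{-\infty}^\infty\tau\min\{e^{-\tau t},qe^{\tau t}\}\,dt=2\sqrt q.
\]
For $K\ge8$ this is at most $2e^{-0.229K}\le e^{-K/8}$. \qed

\subsection{The main inequality}

Put $T=KR$ and $\eps_T=\Delta e^{-T/(48d)}$, so that $\lambda_0D^2=T/1200$. All centers and iterates lie in $X$, since they are means or convex combinations of points of $X$. Throughout round $r$, every memory is $48\lambda_r$-convex. For $\uu\in X$ define $W(\uu)=\sum_{r=0}^{R-1}W_r(\uu)$, where
\begin{equation}\label{eq:W}
W_r(\uu)=\gamma_r\Avg\Bigl[\varphi_{i,r}(\uu)-\varphi_{i,r}(\zz_{i,r})-\frac{\lambda_r}2\|\zz_{i,r}-\cc^r\|^2\Bigr]+25\nu_r\|\uu-\xx^r\|^2.
\end{equation}
For \alg{FedCut-R}, the average in~\eqref{eq:W} is replaced by its term $i=i_r$. We bound $W$ from above using drift correction and from below using the memories.

\begin{lemma}\label{lem:outer}
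For \alg{FedCut} and \alg{FedCut-P}, in either setting, and for all $\uu\in X$,
\[
W(\uu)\le A_R\bigl(f(\uu)-f(\xx^R)\bigr)+\tfrac12\lambda_0D^2.
\]
\end{lemma}
\begin{proof}
\emph{Option H.} Fix $r$ and omit it from $A_r,a_r,\theta_r,\gamma_r$. The control variates average to zero, $f$ is $\mu$-convex, and $(A+a)(1-\theta)=A$. Hence
\begin{equation}\label{eq:low}
\Avg\varphi_{i,r}(\uu)=(A+a)f\bigl((1-\theta)\xx^r+\theta\uu\bigr)\le Af(\xx^r)+af(\uu)-\frac{\mu\theta A}2\|\uu-\xx^r\|^2.
\end{equation}
Apply Lemma~\ref{lem:avg} to $\yy^r$ and the points $\xx_i=(1-\theta)\xx^r+\theta\zz_{i,r}$, whose average we call $\xx^+$. Since $\xx_i-\yy^r=\theta(\zz_{i,r}-\cc^r)$ and $(A+a)\delta\theta^2=\lambda_r$,
\[
(A+a)f(\xx^+)\le\Avg\Bigl[\varphi_{i,r}(\zz_{i,r})+\frac{\lambda_r}2\|\zz_{i,r}-\cc^r\|^2\Bigr].
\]
As $25\nu_r=\gamma\mu\theta A/2$, these two bounds give
\[
W_r(\uu)\le\gamma\bigl[Af(\xx^r)+af(\uu)-(A+a)f(\xx^+)\bigr].
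\]
Next, $A_{r+1}\xx^{r+1}=(1-\gamma)A\xx^r+\gamma(A+a)\xx^+$, and the two coefficients on the right sum to $A_{r+1}$. Convexity of $f$ therefore yields
\[
W_r(\uu)\le A_rf(\xx^r)-A_{r+1}f(\xx^{r+1})+(A_{r+1}-A_r)f(\uu).
\]
Summing over $r$ proves the claim, even without the term $\frac12\lambda_0D^2$.

\emph{Option G.} Write $a=a_r$, $\rho=\zeta/D$, $\ee_i=\nabla h_i(\xx^R)$ and $\ww_{i,r}=\zz_{i,r}-\bar\zz^r$. Note that $a\rho=\lambda_0$, and that $\ee_i$ and $\hh_{i,r}$ both average to zero. The subgradient inequalities at $\xx^R$ give
\[
\Avg f_i(\zz_{i,r})\ge f(\xx^R)+\lin{\nabla f(\xx^R),\bar\zz^r-\xx^R}+\Avg\lin{\ee_i,\ww_{i,r}}.
\]
We have $\sum_r\gamma_r(\bar\zz^r-\xx^R)=\mathbf0$ and $\Avg\|\zz_{i,r}-\cc^r\|^2\ge\Avg\|\ww_{i,r}\|^2$. Hence
\[
W(\uu)\le A_R\bigl(f(\uu)-f(\xx^R)\bigr)+\Avg\sum_{r=0}^{R-1}\gamma_r\Bigl[a\lin{\hh_{i,r}-\ee_i,\ww_{i,r}}-\frac{\lambda_0}2\|\ww_{i,r}\|^2\Bigr].
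\]
The update $\hh_{i,r+1}=\hh_{i,r}-\gamma_r\rho\ww_{i,r}$ gives
\[
\gamma_ra\lin{\hh_{i,r}-\ee_i,\ww_{i,r}}=\frac a{2\rho}\bigl(\|\hh_{i,r}-\ee_i\|^2-\|\hh_{i,r+1}-\ee_i\|^2\bigr)+\frac{\gamma_r^2\lambda_0}2\|\ww_{i,r}\|^2.
\]
Since $\gamma_r\le1$, the double sum is at most $\frac a{2\rho}\Avg\|\ee_i\|^2\le\frac{a\zeta^2}{2\rho}=\frac12\lambda_0D^2$.
\end{proof}

We now define a quantity $\Gamma\ge0$ that measures the progress made by cuts. For \alg{FedCut}, $\Gamma$ is $K/8$ times the number of rounds with $\gamma_r<1$. In Algorithm~\ref{alg:private}, call a pass through the loop \emph{extra} if it is not the last pass of its round. For \alg{FedCut-P}, $\Gamma$ is the total number of extra passes divided by $n$. For \alg{FedCut-R}, it is the total number of extra passes.

\begin{lemma}\label{lem:inner}
In all three methods every local phase terminates. Moreover, there is a continuous function $U$ on $X$ with
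\[
\int_Xe^{-U}\le e^{-\Gamma}\vol X\qquad\text{and}\qquad U\le W+\frac{49}2\lambda_0D^2+\frac T{48}.
\]
For \alg{FedCut-R} this holds for every outcome of the sampling.
\end{lemma}
\begin{proof}
Initially each memory takes values in $[0,24\lambda_0D^2]$, so the integral of $e^{-V}$ is at most $\vol X$. Line~\ref{ln:c} of Algorithm~\ref{alg:main} adds a nonnegative function and cannot increase this integral.

\emph{\alg{FedCut}.} Let $U$ be the final memory. In Lemma~\ref{lem:holder} we have $\alpha\le1$ in every round, and $\alpha=1$ whenever $\gamma_r<1$. This proves the first claim. Lemma~\ref{lem:cut} with $\beta=48\lambda_r$ gives $\frac{\lambda_r}2\|\zz_{i,r}-\cc^r\|^2\le K/48$ and $m_{i,r}\le\varphi_{i,r}-\varphi_{i,r}(\zz_{i,r})$. So the memory grows by at most $W_r+K/48$ in round $r$, which proves the second claim.

\emph{\alg{FedCut-P}.} Apply Lemma~\ref{lem:holder} with $n=1$, $K=8$ and $\gamma=\omega$. No pass increases $\int_Xe^{-V_i}$. An extra pass has $\omega=\tau$, so it multiplies this integral by at most $e^{-1}$.

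In any pass, Lemma~\ref{lem:cut} gives $m(\uu)\le\varphi_{i,r}(\uu)-\varphi_{i,r}(\zz)+\lambda_r\lin{\bb-\cc^r,\uu-\zz}$ and $\frac{\lambda_r}2\|\zz-\bb\|^2\le8/48\le K/48$. The identity
\[
2\lin{\bb-\cc^r,\uu-\zz}=\|\uu-\cc^r\|^2-\|\uu-\bb\|^2+\|\zz-\bb\|^2-\|\zz-\cc^r\|^2
\]
then yields
\begin{equation}\label{eq:pass}
m(\uu)\le\varphi_{i,r}(\uu)-\varphi_{i,r}(\zz)-\frac{\lambda_r}2\|\zz-\cc^r\|^2+\frac{\lambda_r}2\bigl(\|\uu-\cc^r\|^2-\|\uu-\bb\|^2\bigr)+\frac K{48}.
\end{equation}
For fixed $r$ the right-hand side is bounded over $\uu,\zz,\bb\in X$, and the weights $\omega$ sum to at most one. Thus $V_i$ stays bounded above during the round, and $\int_Xe^{-V_i}$ stays bounded away from zero. There can only be finitely many extra passes, so the loop terminates.

The right-hand side of~\eqref{eq:pass} is concave in $(\zz,\bb)$. Sum it over the passes with weights $\omega$, average over the clients, and apply Jensen's inequality. Including line~\ref{ln:c}, the function $\Avg V_i$ grows in round $r$ by at most
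\[
W_r(\uu)+\frac K{48}+\frac{\lambda_r}2\|\uu-\cc^r\|^2-\frac{\lambda_r}2\|\uu-\bar\bb^r\|^2-\nu_r\|\uu-\xx^r\|^2.
\]
By~\eqref{eq:center} and convexity of the squared norm, the last two terms sum to at most $-\frac{\lambda_{r+1}}2\|\uu-\cc^{r+1}\|^2$. Let $U$ be the final value of $\Avg V_i$. Telescoping gives $U\le24\lambda_0D^2+W+T/48+\frac12\lambda_0D^2$. By H\"older's inequality,
\[
\int_Xe^{-U}\le\prod_{i=1}^n\Bigl(\int_Xe^{-V_i}\Bigr)^{1/n}\le e^{-\Gamma}\vol X.
\]

\emph{\alg{FedCut-R}.} The preceding argument used no relation between the objectives of different rounds. Apply it with $n=1$ to the sequence $\varphi_{i_r,r}$.
\end{proof}

\begin{lemma}\label{lem:master}
For \alg{FedCut} and \alg{FedCut-P}, in either setting,
\begin{equation}\label{eq:master}
A_R\bigl(f(\xx^R)-f^\star-\eps_T\bigr)+\Gamma\le\frac T{16}=75\lambda_0D^2.
\end{equation}
For \alg{FedCut-R} under $\delta$-BHD, the same inequality holds in expectation.
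\end{lemma}
\begin{proof}
Let $t=e^{-T/(48d)}$ and $S=(1-t)\xx^\star+tX\subseteq X$. Then $\vol S=e^{-T/48}\vol X$, and $f\le f^\star+\eps_T$ on $S$ by convexity. Denote the average of a function $g$ over $S$ by $[g]_S$. By Jensen's inequality and Lemma~\ref{lem:inner},
\[
e^{-[U]_S}\le\frac1{\vol S}\int_Xe^{-U}\le e^{T/48-\Gamma}.
\]
The upper bound on $U$ in the same lemma now gives
\begin{equation}\label{eq:gamma}
\Gamma\le[W]_S+\frac{49}2\lambda_0D^2+\frac T{24}.
\end{equation}
Insert Lemma~\ref{lem:outer} and use $25\lambda_0D^2=T/48$ to obtain~\eqref{eq:master}.

For \alg{FedCut-R}, \eqref{eq:gamma} holds for each of the finitely many outcomes, and $A_r,a_r,\theta_r,\lambda_r,\nu_r$ are deterministic. It therefore suffices to prove $\E[W(\uu)]\le A_R(f(\uu)-\E[f(\xx^R)])$ for each fixed $\uu\in X$. Adding a constant to $F_{i,r}$ does not change $W_r$, so we may replace $F_{i,r}$ by
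\[
\tilde F_{i,r}(\xx)=f(\xx)+h_i(\xx)-h_i(\yy^r)-\lin{\nabla h_i(\yy^r),\xx-\yy^r}.
\]
These functions average to $f$, and $i_r$ is independent of $(\xx^r,\yy^r)$. Hence the conditional expectation of $\varphi_{i_r,r}(\uu)$, given the past, obeys~\eqref{eq:low}.

The increment of a convex function along a segment is the integral of any choice of its subgradients along that segment. Applying this to $f_i$ and $f$, and using BHD, gives $\tilde F_{i,r}(\xx)\ge f(\xx)-\frac\delta2\|\xx-\yy^r\|^2$ on $X$. Since $\xx^{r+1}=(1-\theta_r)\xx^r+\theta_r\zz_{i_r,r}$, it follows that
\[
\varphi_{i_r,r}(\zz_{i_r,r})+\frac{\lambda_r}2\|\zz_{i_r,r}-\cc^r\|^2\ge A_{r+1}f(\xx^{r+1}).
\]
Thus $\E[W_r(\uu)]\le\E[A_rf(\xx^r)-A_{r+1}f(\xx^{r+1})]+a_rf(\uu)$. Sum over $r$.
\end{proof}

\subsection{Growth of the weights}

Let $E_r=75\lambda_0D^2/A_r$ for $r\ge1$. Call round $r$ \emph{full} if $\gamma_r=1$.

\begin{lemma}\label{lem:growth}
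If at least half of the first $R$ rounds are full, then
\[
E_R\le\frac{5100\,\delta D^2}{R^2}\exp\Bigl(-\frac R{44}\sqrt{\frac\mu\delta}\Bigr)\quad\text{(Option H)},\qquad E_R\le\frac{150\,\zeta D}R\quad\text{(Option G)}.
\]
These bounds are at most $\eps/2$ once $R\ge CR_\eps$, for an absolute constant $C$. If all rounds are full, then $E_r$ does not depend on $\lambda_0$, and $E_{r+1}\ge E_r/3$.
\end{lemma}
\begin{proof}
For Option G, $A_r=(\lambda_0D/\zeta)\sum_{j<r}\gamma_j$, and all claims follow. Consider Option H, and put $s=\sqrt{\mu/\delta}\le1$.

We first show by induction that $\lambda_r\ge\mu A_r/100$. This is clear for $r=0$. If $\theta_r\le1/2$, then $\theta_rA_r=(1-\theta_r)a_r\ge a_r/2$, so $\nu_r\ge\mu(A_{r+1}-A_r)/100$. If $\theta_r>1/2$, then $A_{r+1}\le A_r+a_r=\lambda_r/(\delta\theta_r^2)$, so $\mu A_{r+1}\le4\lambda_r$. In both cases the bound passes to $r+1$.

The sequence $A_r$ is increasing. In a full round,
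\[
\sqrt{A_{r+1}}-\sqrt{A_r}\ge\frac{a_r}{2\sqrt{A_r+a_r}}\ge\frac12\sqrt{\frac{\lambda_0}\delta}.
\]
Also $a_r^2\ge\lambda_rA_r/\delta\ge s^2A_r^2/100$, so a full round has $A_{r+1}\ge(1+s/10)A_r\ge e^{s/11}A_r$. Let $N\ge R/2$ be the number of full rounds. Use the first estimate for the first $\lceil N/2\rceil$ of them and the second for the others:
\[
A_R\ge\frac{\lambda_0N^2}{16\delta}e^{(N-1)s/22}\ge\frac{\lambda_0R^2}{64\delta}e^{Rs/44-1/22}.
\]
The bound on $E_R$ follows from $75\cdot64\,e^{1/22}<5100$.

Let $x=\sqrt{\mu D^2/\eps}$ and $R\ge CR_\eps$ with $C=300$. If $x\le1$, then $R_\eps\ge\ln2\sqrt{\delta D^2/\eps}$, and the bound is at most $5100\,\eps/(C\ln2)^2\le\eps/2$. If $x>1$, then $Rs\ge C\ln(1+x)$, and the bound is at most $5100\,\mu D^2(C\ln2)^{-2}(1+x)^{-2}\le\eps/2$.

Finally, let all rounds be full. The recursion for $(A_r,\lambda_r)$ is homogeneous of degree one, so $E_r$ does not depend on $\lambda_0$. We have $A_1=\lambda_0/\delta$ and $\nu_j\le\mu a_j/50$. Hence $\lambda_r\le\frac{51}{50}\delta A_r$ for $r\ge1$. If $a_r>2A_r$, then $\delta a_r^2>\frac43\delta A_r(A_r+a_r)>\lambda_r(A_r+a_r)$, contrary to the definition of $a_r$. So $A_{r+1}\le3A_r$.
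\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

If $f(\xx^R)-f^\star\le\eps_T$, both bounds of the theorem hold. Otherwise the first term of~\eqref{eq:master} is positive, so $\Gamma\le KR/16$. By the definition of $\Gamma$, at most $R/2$ rounds have $\gamma_r<1$, and Lemma~\ref{lem:growth} applies. Dropping $\Gamma$ from~\eqref{eq:master} gives $f(\xx^R)-f^\star\le E_R+\eps_T$, which proves the theorem.

For the corollary, take $R=\lceil CR_\eps+48d\ell/K\rceil$. The two terms in the theorem are then at most $\eps/2$ and $\eps/6$. Rounding costs only a constant factor, because $R_\eps\ge\ln2$. Each client makes at most $(K+1)R$ calls, which is $\cO(R_\eps+d\ell)$ for the stated $K$. \qed

\subsection{Proofs of Theorems~\ref{thm:private} and~\ref{thm:random}}

All rounds are full, so the sequence $E_r$ can be computed in advance and does not depend on $R$ or $K$. Let $R$ be the first index with $E_R\le\eps/2$. By Lemma~\ref{lem:growth}, $R=\cO(R_\eps)$. Since $E_1$ equals $75\delta D^2$ or $75\zeta D$, we have $R\ge2$, and so $E_R\ge E_{R-1}/3>\eps/6$.

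Let $K=\max\{8,\lceil48d\ell/R\rceil\}$. Then $T\le8R+48d\ell$ and $\eps_T\le\eps/6<E_R$. For \alg{FedCut-P}, inequality~\eqref{eq:master} gives
\[
f(\xx^R)-f^\star\le E_R+\eps_T\le\eps.
\]
Since $f(\xx^R)\ge f^\star$ and $A_RE_R=T/16$, it also gives
\[
\Gamma\le\frac T{16}+A_R\eps_T\le\frac T8.
\]
On average a client makes $\Gamma+R$ passes of $8$ calls each, and at most $R$ further calls for the control variates. The total is at most $T+9R\le17R+48d\ell$. This proves Theorem~\ref{thm:private}.

For \alg{FedCut-R} the last two displays hold in expectation. The clients together make $\Gamma+R$ passes, and $nR$ calls for the control variates. The expected total is at most $T+8R+nR\le(n+16)R+48d\ell$. This proves Theorem~\ref{thm:random}. \qed

\subsection{Proof of Proposition~\ref{prop:lb}}

Let $x_1,\dots,x_d$ be the coordinates of $\xx$. Let $x_0$ denote the constant $b=D/\sqrt k$, and put $q_j(\xx)=x_{j-1}-x_j$ for $1\le j\le k$. Half of the clients own the odd indices $j$, and the other half own the even ones. In (a), a client's function is $\frac\delta4\sum q_j^2$, summed over its indices. In (b), it is $\frac\zeta{\sqrt k}\sum|q_j|$, and the oracle uses $\operatorname{sign}(0)=0$.

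The terms of one client involve disjoint coordinates. So in (a) all Hessians lie between $0$ and $\delta I$, which gives $\delta$-BHD. In (b) all subgradients have norm at most $\zeta$, which gives $\zeta$-BGD. In both cases $f^\star=0$, attained at the point of $X$ whose first $k$ coordinates equal $b$.

Suppose that only coordinates up to $j$ are known at the start of a phase. Only owners of $q_{j+1}$ can discover coordinate $j+1$ in that phase, and they do not own $q_{j+2}$. So each phase adds at most one coordinate. With at most $k-2$ exchanges there are at most $k-1$ phases, and the output has $x_k=0$. Then $\sum_jq_j=b$. This gives $f\ge\delta b^2/(8k)$ in (a) and $f\ge\zeta b/(2\sqrt k)$ in (b), as claimed.

For (c), let every client hold $G\max_{1\le j\le k}(-x_j)$, and let the oracle use the smallest maximizing index. A query supported on the first $j$ coordinates returns a subgradient supported on the first $j+1$. If the parallel time is less than $k$, the output has $x_k=0$, and hence $f\ge0$ there. On the other hand, $f^\star\le-GD/\sqrt k$. \qed

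\end{document}
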